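\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Mat}{Mat}
\DeclareMathOperator{\ran}{ran}
\newcommand{\res}{\mathrm{res}}
\newcommand{\A}{\mathcal A}
\newcommand{\R}{\mathbb R}
\newcommand{\LL}{\mathbb L}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Generic Global and Linear Convergence of a Nonconvex ADMM for Maximizing a Homogeneous Polynomial over the Unit Sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the maximization of a homogeneous polynomial of even degree $d$ in $n$ variables over the unit sphere. Yang and Li proposed a nonconvex alternating direction method of multipliers (ADMM) for this problem, with one leading eigenvector computation per iteration. They proved convergence to a global maximizer when the standard semidefinite relaxation is tight and has a dual solution with a simple leading eigenvalue. In general this hypothesis fails on an open set of tensors.

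We replace it by quadratic growth at the maximizer, which holds for almost every tensor. To do so, we run the same iteration with additional tensor factors built from the principal coordinates. The size of the iterates is multiplied by a factor bounded in terms of $d$ and a condition number, independently of $n$. We also prove that the multipliers converge, and that a rule which adjusts the penalty finitely many times gives R-linear convergence from every starting point. These two conclusions hold for the original formulation as well, under the original hypothesis.
\end{abstract}

\section{Introduction}

The maximum of a form over the unit sphere is the leading eigenvalue of the associated symmetric tensor. Computing it is NP-hard \cite{HL}. Power methods \cite{KM} are cheap, but may return another eigenvalue. The semidefinite programming (SDP) relaxation of \cite{JMZ,NW} is often tight, but is expensive to solve.

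Yang and Li \cite{YL} kept the rank-one constraint that the relaxation discards, and applied ADMM directly. Their main result \cite[Theorem 3.3]{YL} assumes an optimal multiplier whose leading eigenvalue is separated from the others by a gap $\beta>0$. It states that for a penalty $\tau<\beta$ the primal iterates converge to a global maximizer from every starting point. A related analysis for rigid registration, also based on tightness, is in \cite{SC}. For the convex SDP, ADMM is locally linearly convergent under strict complementarity conditions \cite{KJY,DLY}, and a different primal-dual method converges globally linearly \cite{DY}. These rates do not cover the rank-one iteration, and they concern the original problem only if the relaxation is tight.

Tightness can be gained by multiplying the form by $\|x\|^{2r}$ \cite{Rez}. For generic data a finite $r$ suffices \cite{Mar,Nie}. Huang \cite{Hua} recently gave an explicit bound on the exact order, which depends on $n$, and the average case for fixed $n$ is studied in \cite{BKS26}. The matrices in this hierarchy have about $n^{d+2r}$ entries. In another direction, low-rank truncation approximates the optimal value up to a small multiple of the Frobenius norm \cite{FKKV,BKS}, but does not provide an exact relaxation.

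\paragraph{Motivation} Two points remain open in \cite{YL}. First, the hypothesis concerns an unknown dual solution. Yang and Li conjectured that it holds generically. This is false, and their algorithm fails for all small penalties on an open set of tensors (Proposition \ref{prop:fail}). Second, their theorem gives neither a rate nor the convergence of the multipliers.

\paragraph{Contribution of this work} We prove global convergence for almost every symmetric tensor of even order (Theorem \ref{th:main}). The main step is an exactness theorem (Theorem \ref{th:cert}): it suffices to multiply the form by $(x_1^2+\dots+x_q^2)^r$ in principal coordinates, where $q=O(\kappa^4)$, $r=O(\kappa^6)$, and $\kappa$ is a condition number. Neither bound involves $n$. For bounded $\kappa$ the iterates therefore have $O(n^d)$ entries, as in \cite{YL}. We also prove convergence of the multipliers and, with finitely many arbitrarily small changes of the penalty, R-linear convergence from every starting point (Theorem \ref{th:conv}). Unlike the rate in \cite{KJY}, this requires no assumption on the limit of the multipliers.

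Sect.~\ref{sec:prob} sets up the extended matrix program. Sect.~\ref{sec:alg} contains the algorithm and its analysis, and Sect.~\ref{sec:conc} lists the remaining questions.

\subsection{Notations and Tensor Operations}

Throughout, $d=2m\ge4$ and $n\ge2$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $x^{\circ j}$ and $x^{\otimes j}$ for outer and Kronecker powers. For a tensor $\mathcal T$ of order $d$, $\Mat(\mathcal T)$ is its $n^m\times n^m$ unfolding and $\mathcal T_{(1)}$ is its $n\times n^{d-1}$ unfolding. Permuting the modes of $\mathcal T$ does not change its form $\ip{\mathcal T}{x^{\circ d}}$. The letter $C$ denotes positive constants that depend only on $d$ and may change from line to line. Convergence is R-linear if the error is $O(\rho^k)$ for some $\rho<1$.

\section{Problem Formulation}\label{sec:prob}

Let $\A$ be a symmetric tensor of order $d$ and dimension $n$. We consider
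\[
\sigma=\max_{\|x\|=1}f(x),\qquad f(x)=\ip{\A}{x^{\circ d}},
\]
and denote a maximizer by $x^*$. Our hypothesis is quadratic growth: for some $\mu>0$,
\begin{equation}\label{eq:growth}
\sigma-f(x)\ge\mu\,(1-\ip{x}{x^*}^d)\qquad\text{whenever }\|x\|=1.
\end{equation}
Equivalently, the maximizer is unique up to sign and its Hessian on the sphere is nonsingular. The condition number is $\kappa=\|\A\|_F/\mu$. Taking $x\perp x^*$ shows that $\kappa\ge1/2$. The following fact is standard.

\begin{proposition}\label{prop:generic}
Almost every symmetric tensor satisfies \eqref{eq:growth}.
\end{proposition}
\begin{proof}
The function $\sigma(\A)$ is convex, and $\mathcal X^*=(x^*)^{\circ d}$ is a subgradient. By Alexandrov's theorem, a convex function has a second-order expansion almost everywhere. At such a point, $\sigma(\A+\mathcal B)\le\sigma(\A)+\ip{\mathcal B}{\mathcal X^*}+K\|\mathcal B\|_F^2$ for some $K$ and all small $\mathcal B$. Take $\mathcal B=t(x^{\circ d}-\mathcal X^*)$ with a small fixed $t>0$, and use $\sigma(\A+\mathcal B)\ge\ip{\A+\mathcal B}{x^{\circ d}}$. This gives \eqref{eq:growth} with $\mu=2(t-Kt^2)$.
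\end{proof}

After an orthogonal change of variables, obtained from one singular value decomposition \cite{DDV}, the rows of $\A_{(1)}$ are orthogonal and have nonincreasing norms. We use these principal coordinates. Fix integers $1\le q\le n$ and $r\ge0$, with $q=n$ if $r=0$. Then
\begin{equation}\label{eq:tail}
\|\A_{(1)}^\top u\|\le q^{-1/2}\|\A\|_F\|u\|\qquad\text{if }u_1=\dots=u_{q-1}=0.
\end{equation}
Let $P$ be the orthogonal projector onto the first $q$ coordinates, and identify its range with $\R^q$. Define
\[
\phi(x)=x^{\otimes m}\otimes(Px)^{\otimes r}\in\R^N,\qquad N=n^mq^r,\qquad \hat A=\Mat(\A)\otimes I_{q^r}.
\]
Thus $\phi(x)^\top\hat A\phi(x)=\|Px\|^{2r}f(x)$.

All matrix variables below are symmetric of size $N$. Each entry of $\phi(x)\phi(x)^\top$ is a monomial. Let $\LL$ be the space of matrices whose entries agree at positions carrying the same monomial. The orthogonal projector $\Sym$ onto $\LL$ averages over such positions. Put $Q=\mathrm{Id}-\Sym$. Comparing coefficients gives
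\begin{equation}\label{eq:perp}
W\in\LL^\perp\iff\phi(x)^\top W\phi(x)=0\ \text{ for all }x.
\end{equation}
The extended matrix program is
\begin{equation}\label{eq:prog}
\max\ \ip{\hat A}{Y}\quad\text{s.t.}\quad X=Y,\quad X\in\{zz^\top:\|z\|=1\},\quad Y\in\LL.
\end{equation}
For $r=0$ this is the program of \cite{YL}.

\section{Optimality Conditions, Nonconvex ADMM, and Convergence}\label{sec:alg}

\subsection{Global optimality conditions and ADMM}

If $\phi(x^*)\neq0$, put $z^*=\phi(x^*)/\|\phi(x^*)\|$ and $X^*=z^*z^{*\top}$. For $\beta>0$, we call $\Lambda^*$ a \emph{$\beta$-certificate} if $\phi(x^*)\ne0$ and
\begin{equation}\label{eq:cert}
\Sym\Lambda^*=\Sym\hat A,\qquad \sigma I-\Lambda^*\succeq\beta(I-X^*).
\end{equation}
The first condition gives $z^{*\top}\Lambda^*z^*=\sigma$, and the second then gives $\Lambda^*z^*=\sigma z^*$. A certificate shows that $X^*$ is the unique solution of \eqref{eq:prog} and of its SDP relaxation. The hypothesis of \cite[Theorem 3.3]{YL} amounts to a $\beta$-certificate with $r=0$ and $\tau<\beta$; see \cite[Theorems 3.1 and 3.2]{YL}.

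Evaluating \eqref{eq:cert} at $\phi(x)/\|\phi(x)\|$ and using continuity yields \eqref{eq:growth} with $\mu=\beta$. So quadratic growth is necessary for a certificate, for any $q$ and $r$.

Given $Y^0$, $\Lambda^0$ and penalties $\tau_k>0$, the ADMM of \cite{YL} applied to \eqref{eq:prog} is
\begin{equation}\label{eq:admm}
\boxed{\begin{aligned}
X^{k+1}&=z^{k+1}(z^{k+1})^\top,\quad z^{k+1}\text{ a unit leading eigenvector of }\Lambda^k+\tau_kY^k,\\
Y^{k+1}&=\Sym\big(X^{k+1}+\tau_k^{-1}(\hat A-\Lambda^k)\big),\\
\Lambda^{k+1}&=\Lambda^k-\tau_k(X^{k+1}-Y^{k+1}).
\end{aligned}}
\end{equation}
Ties may be broken arbitrarily. For $k\ge1$ the updates give
\begin{equation}\label{eq:simple}
Y^k\in\LL,\quad\Sym\Lambda^k=\Sym\hat A,\quad Y^{k+1}=\Sym X^{k+1},\quad\Lambda^{k+1}=\Lambda^k-\tau_kQX^{k+1}.
\end{equation}
The same holds for $k=0$ with the default start $Y^0=0$, $\Lambda^0=\hat A$.

Besides a fixed penalty, we consider the following rule. It uses the residual $\res_k=\|X^{k+1}-Y^k\|_F$.

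\paragraph{Penalty rule} Fix $0<a<b$ and a sequence $\theta_1,\theta_2,\dots$ in $[a,b]$ that takes infinitely many values, each infinitely often. Start with a counter $s=1$ and $\tau_0=\theta_1$. In epoch $j=0,1,\dots$, which consists of the iterations $2^j\le k<2^{j+1}$, use $\tau_k=\theta_s$. At the end of the epoch, increase $s$ by one if all its residuals exceeded $\exp(-2^j/s)$.

\subsection{Convergence}

\begin{theorem}[Generic global convergence to a global maximizer]\label{th:main}
There is a constant $C_d$, depending only on $d$, with the following property. Let $\A$ satisfy \eqref{eq:growth}, and let
\begin{equation}\label{eq:qr}
\min\{n,C_d\kappa^4\}\le q\le n,\qquad r\ge C_d\,q\kappa^2,\qquad\beta=\frac{\mu}{16r}.
\end{equation}
\begin{enumerate}
\item For every fixed penalty $0<\tau<\beta$ and every start, $X^k$ and $Y^k$ converge to $X^*$, and $\Lambda^k$ converges.
\item Under the penalty rule with $b^2<a\beta$, and for every start, the penalty changes finitely many times and this convergence is R-linear.
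\item For $\tau=\beta/2$ and the default start, $\sum_{k\ge1}\|X^k-X^*\|_F^2$ is bounded in terms of $d,\kappa,q,r$ only.
\end{enumerate}
\end{theorem}

We make three comments before the proof.

1. By Proposition \ref{prop:generic}, the theorem covers almost every tensor. It also covers every tensor satisfying the hypothesis of \cite[Theorem 3.3]{YL}. The vector $\pm x^*$ is recovered as the leading left singular vector of $z^*$, reshaped to have $n$ rows.

2. For the smallest admissible $q$ and $r$, the factor $q^{2r}$ in $N^2=q^{2r}n^d$ is bounded in terms of $d$ and $\kappa$. In the setting of part 3, only $O_{d,\kappa}(\varepsilon^{-2})$ iterates then have error above $\varepsilon$, whatever $n$ is.

3. For any $b<\beta$, the condition $b^2<a\beta$ holds when $a$ is close to $b$. The changes of the penalty can thus be arbitrarily small.

Theorem \ref{th:main} follows from Theorem \ref{th:cert} below and the next result. The case $r=0$ of the next result strengthens \cite[Theorem 3.3]{YL} under its own hypothesis.

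\begin{theorem}[Convergence of the multipliers and linear rate]\label{th:conv}
Let $q,r$ be arbitrary and let $\Lambda^*$ be a $\beta$-certificate. Suppose that $0<a\le\tau_k\le b$ for all $k$, where $b^2<a\beta$.
\begin{enumerate}
\item For every start, $X^k,Y^k\to X^*$ and $\Lambda^k$ converges. For the default start,
\begin{equation}\label{eq:sum}
\sum_{k\ge1}\|X^k-X^*\|_F^2\le\frac{\|\hat A-\Lambda^*\|_F^2+b^2}{a\beta-b^2}.
\end{equation}
\item Under the penalty rule, and for every start, $\tau_k$ is eventually constant and all three sequences converge R-linearly.
\end{enumerate}
\end{theorem}

The difficulty is that the limit of $\Lambda^k$ need not be a certificate, so the linearized iteration need not be a contraction. Three lemmas deal with this. Let $\mathbb V=(z^*)^\perp$, and for $\xi\in\mathbb V$ define
\[
T\xi=\xi z^{*\top}+z^*\xi^\top,\qquad B\xi=(QT\xi)z^*.
\]
Let $\mathbb K=\{W\in\LL^\perp:Wz^*=0\}$.

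\begin{lemma}\label{lem:tangent}
$B$ is a symmetric operator on $\mathbb V$ with $0\preceq B\preceq I$, and $Wz^*\in\ran B$ for all $W\in\LL^\perp$. Moreover, $\xi^\top W\xi=0$ for all $W\in\mathbb K$ and $\xi\in\ker B$.
\end{lemma}
\begin{proof}
Since $X^*\in\LL$, we have $Wz^*\in\mathbb V$ for $W\in\LL^\perp$. For $\xi,\eta\in\mathbb V$, we have $\eta^\top B\xi=\frac12\ip{T\eta}{QT\xi}$ and $\|T\xi\|_F^2=2\|\xi\|^2$. Hence $B$ is symmetric, $0\preceq B\preceq I$, and $\ker B=\{\xi\in\mathbb V:T\xi\in\LL\}$. If $\xi\in\ker B$ and $W\in\LL^\perp$, then $2\xi^\top Wz^*=\ip{W}{T\xi}=0$. This proves the first sentence.

Let $W\in\mathbb K$. Differentiating the identity in \eqref{eq:perp} twice at $x^*$ shows that $\xi^\top W\xi=0$ on the range of the Jacobian $\phi'(x^*)$. Write $\varphi=\phi(x^*)$. It remains to show that every $\xi\in\R^N$ with $\xi\varphi^\top+\varphi\xi^\top\in\LL$ lies in this range. The vectors of the range have this property themselves.

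Some coordinate $x^*_i$ with $i\le q$ is nonzero; to simplify notation, say $x_1^*\ne0$. Index $\R^N$ by tuples $\alpha\in\{1,\dots,n\}^m\times\{1,\dots,q\}^r$, and put $[i]=(i,1,\dots,1)$. The map $x\mapsto(\phi_{[i]}(x))_{i\le n}=x_1^{m+r-1}x$ has an invertible Jacobian at $x^*$. After subtracting a vector of $\ran\phi'(x^*)$, we may therefore assume that $\xi_{[i]}=0$ for all $i$.

Suppose that $\alpha$ has an entry $i\neq1$, and let $\alpha'$ be obtained by replacing this entry by $1$. The positions $(\alpha,[1])$ and $(\alpha',[i])$ carry the same monomial, so $\xi_\alpha\varphi_{[1]}=\xi_{\alpha'}\varphi_{[i]}$. Since $\varphi_{[1]}\ne0$, induction on the number of entries different from $1$ gives $\xi=0$.
\end{proof}

\begin{lemma}\label{lem:spectrum}
Let $S$ be a symmetric operator on $\mathbb V$ with $\xi^\top S\xi\ge\beta\|\xi\|^2$ on $\ker B$. On $\mathbb V\times\ran B$ define
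\[
E_\tau=\begin{pmatrix}S+\tau I&0\\ \tau B&I\end{pmatrix},\qquad
F_\tau=\begin{pmatrix}\tau(I-B)&I\\0&I\end{pmatrix},\qquad
\chi_\tau(\lambda)=\det(\lambda E_\tau-F_\tau).
\]
Then $\chi_\tau(1)\ne0$ for every $\tau>0$. For all but finitely many $\tau>0$, $\chi_\tau$ has no zero on the unit circle.
\end{lemma}
\begin{proof}
If $(E_\tau-F_\tau)(\xi,u)=0$, then $B\xi=0$ and $S\xi=u\in\ran B$. Hence $\xi^\top S\xi=0$, and so $\xi=u=0$. This proves the first claim.

We next show that for large $\tau$ all zeros of $\chi_\tau$ lie in the open unit disc. Otherwise there are $\tau_i\to\infty$ and zeros $1/\zeta_i$ with $|\zeta_i|\le1$. Write the corresponding complex null vectors as $(\xi_i,\tau_iu_i)$, with $\|\xi_i\|^2+\|u_i\|^2=1$. Then
\begin{equation}\label{eq:null}
(I+S/\tau_i)\xi_i=\zeta_i\big((I-B)\xi_i+u_i\big),\qquad B\xi_i=(\zeta_i-1)u_i.
\end{equation}
Pass to a subsequence with limit $(\xi,u,\zeta)$. Along an eigenvector of $B$ with eigenvalue $1-c\in(0,1]$, the limiting equations form a $2\times2$ system with determinant $1-2c\zeta+c\zeta^2$. This polynomial has no zero if $c=0$, and its zeros have modulus $c^{-1/2}>1$ otherwise. Therefore $u=0$, $\xi$ is a unit vector with $B\xi=0$, and $\zeta=1$.

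Let $\eta_i$ be the projection of $\xi_i$ onto $\ker B$. The first equation in \eqref{eq:null} gives
\[
\tau_i(\zeta_i-1)\|\eta_i\|^2=\bar\eta_i^\top S\xi_i\longrightarrow\bar\xi^\top S\xi\ge\beta.
\]
Hence $\operatorname{Re}\zeta_i>1$ for large $i$, which is a contradiction.

Finally, consider the resultant in $\lambda$ of $\det(\lambda E_\tau-F_\tau)$ and $\det(E_\tau-\lambda F_\tau)$, both taken with formal degree equal to the size of $E_\tau$. It is a polynomial in $\tau$. For large $\tau$ it is nonzero: $E_\tau$ is invertible, the zeros of the first determinant lie inside the unit circle, and those of the second lie outside. On the other hand, if $\chi_\tau(\lambda)=0$ and $|\lambda|=1$, then $1/\lambda=\bar\lambda$ is also a zero, so the resultant vanishes. This happens for only finitely many $\tau$.
\end{proof}

The last lemma is an estimate of Poincar\'e--Perron type (cf.\ \cite{Pit}), in a form that allows a singular leading matrix.

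\begin{lemma}\label{lem:ends}
Let $E,F$ be square matrices with $\det(\lambda E-F)\ne0$ on the circle $|\lambda|=\rho>0$. There are $\varepsilon>0$ and $K>1$ such that, if $i<j$ and
\[
\|Ev_{k+1}-Fv_k\|\le\varepsilon(\|v_k\|+\|v_{k+1}\|)\qquad(i\le k<j),
\]
then $\sum_{k=i}^j\rho^{-2k}\|v_k\|^2\le K(\rho^{-2i}\|v_i\|^2+\rho^{-2j}\|v_j\|^2)$.
\end{lemma}
\begin{proof}
Replacing $v_k$ by $\rho^{-k}v_k$ and $E$ by $\rho E$, and rescaling $\varepsilon$, we may assume $\rho=1$. Let $c>0$ be the minimum over $|\lambda|=1$ of the least singular value of $\lambda E-F$. Extend $v_i,\dots,v_j$ by zeros. Parseval's identity gives
\[
c^2\sum_k\|v_k\|^2\le\sum_{k\in\mathbb Z}\|Ev_{k+1}-Fv_k\|^2\le4\varepsilon^2\sum_k\|v_k\|^2+\|Ev_i\|^2+\|Fv_j\|^2.
\]
Take $\varepsilon=c/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:conv}]
Put $\Delta^k=X^k-X^*$ and $W^k=\Lambda^k-\Lambda^*$. We consider indices for which \eqref{eq:simple} holds, so that $W^k\in\LL^\perp$. Implied constants may depend on the run.

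\emph{Step 1: the primal iterates.} This step adapts the argument of \cite{YL} to varying penalties. We have $\ip{X^*}{\Delta^{k+1}}=-\frac12\|\Delta^{k+1}\|_F^2$, and \eqref{eq:cert} gives $\ip{\Lambda^*}{\Delta^{k+1}}\le-\frac\beta2\|\Delta^{k+1}\|_F^2$. The choice of $z^{k+1}$ gives $\ip{\Lambda^k+\tau_kY^k}{\Delta^{k+1}}\ge0$. Together,
\begin{equation}\label{eq:basic}
\tfrac12(\beta+\tau_k)\|\Delta^{k+1}\|_F^2\le\ip{W^k+\tau_k(Y^k-X^*)}{\Delta^{k+1}}.
\end{equation}
Since $W^{k+1}=W^k-\tau_kQ\Delta^{k+1}$, it follows that
\begin{align*}
\|W^{k+1}\|_F^2-\|W^k\|_F^2
&\le-\tau_k\beta\|\Delta^{k+1}\|_F^2-\tau_k^2\|\Sym\Delta^{k+1}\|_F^2+2\tau_k^2\ip{Y^k-X^*}{\Sym\Delta^{k+1}}\\
&\le-a\beta\|\Delta^{k+1}\|_F^2+b^2\|Y^k-X^*\|_F^2.
\end{align*}
Also $\|Y^{k+1}-X^*\|_F\le\|\Delta^{k+1}\|_F$. Summation shows that $W^k$ is bounded and $\sum_k\|\Delta^k\|_F^2<\infty$. For the default start it gives \eqref{eq:sum}.

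\emph{Step 2: the multipliers.} Choose signs so that $z^k=\gamma_kz^*+\xi_k$ with $\gamma_k\ge0$ and $\xi_k\in\mathbb V$. Then $\|\Delta^k\|_F^2=2\|\xi_k\|^2$, $\gamma_k\to1$, and $\Delta^k=T\xi_k+O(\|\xi_k\|^2)$. Put $u_k=W^kz^*\in\ran B$. The multiplier update gives
\begin{equation}\label{eq:rec1}
u_{k+1}+\tau_kB\xi_{k+1}=u_k+O(\|\xi_{k+1}\|^2).
\end{equation}
Let $\lambda_k$ be the leading eigenvalue of $\Lambda^k+\tau_kY^k$. Project the eigenvector equation onto $\mathbb V$ and use $Y^k=X^k-Q\Delta^k$. This gives
\begin{equation}\label{eq:rec2}
(I-X^*)(\lambda_kI-\Lambda^k-\tau_kY^k)\xi_{k+1}=\gamma_{k+1}\big(u_k+\tau_k(I-B)\xi_k\big)+O(\|\xi_k\|^2).
\end{equation}
In particular $u_k=O(\|\xi_k\|+\|\xi_{k+1}\|)$.

The space $\mathbb K$ is orthogonal to every $QT\xi$. So the $\mathbb K$-component of $W^{k+1}-W^k$ is $O(\|\xi_{k+1}\|^2)$, which is summable. On the orthogonal complement of $\mathbb K$ in $\LL^\perp$ the map $W\mapsto Wz^*$ is injective, so the other component of $W^k$ is $O(\|u_k\|)$. Therefore $W^k$ tends to some $W^\infty\in\mathbb K$, and
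\begin{equation}\label{eq:dualrate}
\|W^k-W^\infty\|_F=O\Big(\|\xi_k\|+\|\xi_{k+1}\|+\sum_{j>k}\|\xi_j\|^2\Big).
\end{equation}
This proves part 1.

\emph{Step 3: the penalty becomes constant.} Let $S$ be the restriction of $\sigma I-\Lambda^*-W^\infty$ to $\mathbb V$. By \eqref{eq:cert} and Lemma \ref{lem:tangent}, it satisfies the assumption of Lemma \ref{lem:spectrum}. Put $v_k=(\xi_k,u_k)$, so that $\sum_k\|v_k\|^2<\infty$. Since $\lambda_k=\sigma+\tau_k+o(1)$, equations \eqref{eq:rec1} and \eqref{eq:rec2} become
\begin{equation}\label{eq:lin}
E_{\tau_k}v_{k+1}-F_{\tau_k}v_k=o(\|v_k\|+\|v_{k+1}\|).
\end{equation}

By Lemma \ref{lem:spectrum}, the sequence $(\theta_s)$ has a value $\theta$ for which $\chi_\theta$ has no zero on the unit circle. Consider a sufficiently late epoch $j$ with penalty $\theta$. Let $k_0=3\cdot2^{j-1}$ and $\Sigma_l=\sum_{|k-k_0|\le l}\|v_k\|^2$. By \eqref{eq:lin} and Lemma \ref{lem:ends} with $\rho=1$,
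\[
\Sigma_l\le K(\Sigma_l-\Sigma_{l-1})\qquad(1\le l\le2^{j-1}).
\]
Hence $\Sigma_1\le(1-1/K)^{2^{j-1}-1}\sum_k\|v_k\|^2$. Since $\res_{k_0}\le\|\Delta^{k_0+1}\|_F+\|\Delta^{k_0}\|_F$, there is $c>0$ such that every late epoch $j$ with penalty $\theta$ contains a residual below $\exp(-c2^j)$.

If the counter were unbounded, it would take a value $s>1/c$ with $\theta_s=\theta$ in an arbitrarily late epoch. It would then never increase again, which is a contradiction. So the counter has a final value $s$, and the penalty has a final value $\tau$.

\emph{Step 4: the rate.} Every late epoch passes the test in the penalty rule. Hence $\res_k\le\exp(-k/(2s))$ for infinitely many $k$. Substitute $Y^k-X^*=\Delta^{k+1}-(X^{k+1}-Y^k)$ and $\ip{W^k}{\Delta^{k+1}}=\ip{W^k}{X^{k+1}-Y^k}$ in \eqref{eq:basic}. We obtain
\[
\tfrac12(\beta-\tau)\|\Delta^{k+1}\|_F^2\le(\|W^k\|_F+2\tau)\,\res_k,
\]
where $\tau\le b<\beta$. Moreover,
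\[
\|\Delta^k\|_F^2=-2\ip{Y^k-X^*}{X^*}\le2(\|\Delta^{k+1}\|_F+\res_k).
\]
Thus $\|v_k\|=O(\res_k^{1/4})$, and so $\liminf_k\|v_k\|^{1/k}<1$.

The polynomial $\chi_\tau$ is not identically zero, because $\chi_\tau(1)\ne0$. Choose $\rho<1$ above this lower limit such that $\chi_\tau$ has no zero of modulus $\rho$. Apply Lemma \ref{lem:ends} with a large fixed $i$, and let $j\to\infty$ along a subsequence on which $\rho^{-j}\|v_j\|\to0$. Then $\sum_k\rho^{-2k}\|v_k\|^2<\infty$. Hence $X^k$ and $Y^k$ converge R-linearly, and by \eqref{eq:dualrate} so does $\Lambda^k$.
\end{proof}

\subsection{The hypothesis of Theorem \ref{th:conv}}

We first show that Theorem \ref{th:main} would be false with $r=0$. This also refutes the genericity conjecture of \cite[Sect.~3.3]{YL}. The non-tightness is classical, and a similar instability for small penalties is discussed in \cite{SC}.

\begin{proposition}\label{prop:fail}
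Let $n\ge3$, $(n,d)\ne(3,4)$ and $r=0$. There is a nonempty open set of tensors with the following property. For every sufficiently small fixed $\tau$ and every start, $X^k$ does not converge to the matrix $X^*$ of any maximizer. In particular, no certificate exists.
\end{proposition}
\begin{proof}
Let $V=\max\{\ip{\hat A}{M}:M\in\LL,\ M\succeq0,\ \operatorname{tr}M=1\}$. For these $(n,d)$, Hilbert \cite{Hil} proved that some nonnegative form $g$ is not a sum of squares. Separating $g$ from the closed cone of sums of squares shows that $V>0\ge\sigma$ for $f=-g$. By continuity, $V>\sigma$ on a nonempty open set.

On this set let $\tau<V-\sigma$, and let $M$ attain $V$. For $k\ge2$, \eqref{eq:simple} gives
\[
\ip{\Lambda^k+\tau Y^k}{X^{k+1}}\ge\ip{\Lambda^k+\tau Y^k}{M}=V+\tau\ip{X^k}{M}\ge V.
\]
If $X^k\to X^*$, it follows that
\begin{align*}
\|\Lambda^{k+1}-\hat A\|_F^2-\|\Lambda^k-\hat A\|_F^2
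&=-2\tau\ip{\Lambda^k-\hat A}{X^{k+1}}+\tau^2\|QX^{k+1}\|_F^2\\
&\le-2\tau(V-\sigma-\tau)+o(1).
\end{align*}
This is impossible for a nonnegative sequence. The last claim follows from Theorem \ref{th:conv}.
\end{proof}

With the additional factors, the necessary condition \eqref{eq:growth} becomes sufficient.

\begin{theorem}[Exactness with parameters independent of $n$]\label{th:cert}
For a suitable $C_d$, conditions \eqref{eq:growth} and \eqref{eq:qr} imply that a $\beta$-certificate $\Lambda^*$ exists. It can be chosen with $\|\Lambda^*-\hat A\|_F\le\Gamma\|\A\|_F$, where $\Gamma$ depends only on $d,q,r$.
\end{theorem}

The proof treats the first $q$ variables and the remaining ones separately. For the first $q$ variables we use a theorem of Fang and Fawzi \cite[Theorem 2]{FF}:
\begin{quote}
Let $F$ be a symmetric matrix, of any size, whose entries are forms of degree $2j$ in $q\ge j$ variables. Suppose that $0\preceq F\preceq I$ on the unit sphere. There are constants $c_j,c_j'$, depending only on $j$, such that for $\ell\ge c_jq$ we have $F+c_j'(q/\ell)^2I=\sum_iU_iU_i^\top$ on the sphere, with polynomial matrices $U_i$ of degree at most $\ell$.
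\end{quote}
The restriction $q\ge j$ can be dropped by adding dummy variables and enlarging the constants.

The next lemma is a quantitative case of known finite convergence results \cite{Mar,Nie}. Its strategy, a positive definite matrix representation followed by a matrix Positivstellensatz, is that of \cite{Hua}. We give a proof because we need the dependence on $q$ and $\nu$.

\begin{lemma}\label{lem:sos}
Let $g$ be a form of degree $d$ in $x=(t,y)\in\R\times\R^{q-1}$, and let $0<\nu\le1$. Suppose that $g(1,0)=0$ and that $\nu\|y\|^2\le g\le1$ on the unit sphere. Then $\|x\|^{2r}g$ is a sum of squares of forms for all $r\ge Cq\nu^{-2}$.
\end{lemma}
\begin{proof}
Both $g$ and its gradient vanish at $(1,0)$. Hence $g=\sum_{l=2}^dt^{d-l}g_l(y,\dots,y)$ with symmetric $l$-linear forms $g_l$. Interpolation in $t$ and polarization show that $|g_l|\le C$ on tuples of unit vectors. Define a symmetric matrix $H_0(x)$, homogeneous of degree $d-2$, by
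\[
w^\top H_0(x)w=\sum_{l=2}^dt^{d-l}g_l(y,\dots,y,w,w).
\]
Then $g=y^\top H_0y$. There is $C_1$, depending only on $d$, such that $\|H_0(x)\|\le C_1$ and $\|H_0(x)-H_0(1,0)\|\le C_1\|y\|$ on the sphere. Letting $y\to0$ in the assumption gives $H_0(1,0)\succeq\nu I$. Put
\[
H=H_0+K\|x\|^{d-4}(\|y\|^2I-yy^\top),\qquad K>0.
\]
We still have $g=y^\top Hy$.

Let $\|x\|=1$. If $\|y\|\le\nu/(2C_1)$, then $H\succeq\frac\nu2I$. Otherwise write $w=\alpha y/\|y\|+w'$ with $w'\perp y$. Then
\[
w^\top Hw\ge\nu\alpha^2-2C_1|\alpha|\|w'\|+\Big(\frac{K\nu^2}{4C_1^2}-C_1\Big)\|w'\|^2\ge\frac\nu2\|w\|^2,
\]
provided that $K=C\nu^{-3}$ with $C$ large. Thus $\frac\nu2I\preceq H\preceq MI$ on the sphere, where $M=C\nu^{-3}$.

Apply the theorem above to $F=(H-\frac\nu2\|x\|^{d-2}I)/M$. For $r\ge Cq\nu^{-2}$ we have $c'_{m-1}(q/r)^2\le\nu/(2M)$, so $H=\sum_iU_iU_i^\top$ on the sphere with $\deg U_i\le r$. Hence $g=\sum_i\|U_i^\top y\|^2$ on the sphere.

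Since $g$ is even, averaging over $\pm x$ replaces each square by the squares of its even and odd parts. On the sphere, each part agrees with a form of degree $m+r$ or $m+r-1$. In the second case multiply its square by $\|x\|^2$. The resulting sum of squares is homogeneous of degree $d+2r$, so it equals $\|x\|^{2r}g$.
\end{proof}

The remaining variables must be handled without raising the degree. We say that a symmetric matrix $G$ of size $n^m$ \emph{represents} the form $(x^{\otimes m})^\top Gx^{\otimes m}$.

\begin{lemma}\label{lem:gram}
Let $\|\A\|_F=1$, $\delta=q^{-1/4}$ and $w=(x^*)^{\otimes m}$.
\begin{enumerate}
\item The form $f(x)-f(Px)$ is represented by a matrix $G$ with $\|G\|\le2d\delta$ and $\|G\|_F\le2d$.
\item If a matrix $G$ represents a form $g$ with $\nabla g(x^*)=0$, then $g$ is also represented by a matrix $G'$ with $G'w=0$ and $\|G'-G\|_F\le C\|Gw\|$.
\end{enumerate}
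\end{lemma}
\begin{proof}
1. Replace $x$ by $Px$ in one mode at a time. This writes $f(x)-f(Px)$ as the sum of the forms of $d$ tensors. Each tensor $\mathcal T$ is obtained from $\A$ by applying $I-P$ in one mode, which we move to the first place, and $P$ or $I$ in the others. So $\|\mathcal T\|_F\le1$, and $\|\mathcal T_{(1)}\|\le\delta^2$ by \eqref{eq:tail}.

Take a singular value decomposition $\Mat(\mathcal T)=\sum_is_iu_iv_i^\top$, with $s_i$ nonincreasing, and let $J=\lfloor\delta^{-2}\rfloor$. The sum over $i>J$ has norm at most $(J+1)^{-1/2}\le\delta$.

We rearrange the sum over $i\le J$. Reshape $s_iu_i$ and $v_i$ into $n\times n^{m-1}$ matrices $U_i$ and $V_i$. The $v_i$ are orthonormal, so $\sum_iU_iU_i^\top=\mathcal T_{(1)}\mathcal T_{(1)}^\top\preceq\delta^4I$. The matrices $s_iu_iv_i^\top$ and $U_i\otimes V_i^\top$ give the same form, namely $(x^\top U_ix^{\otimes(m-1)})(x^\top V_ix^{\otimes(m-1)})$. Writing $U_i\otimes V_i^\top=(U_i\otimes I)(I\otimes V_i^\top)$ gives
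\[
\Big\|\sum_{i\le J}U_i\otimes V_i^\top\Big\|\le\Big\|\sum_{i\le J}U_iU_i^\top\Big\|^{1/2}\Big\|\sum_{i\le J}V_iV_i^\top\Big\|^{1/2}\le\delta^2\sqrt J\le\delta.
\]
The rearrangement only permutes entries, so each of the two parts has Frobenius norm at most $1$. Add the $2d$ matrices obtained in this way and take the symmetric part.

2. Put $v=Gw$. Euler's identity gives $w^\top v=g(x^*)=0$. Hence $G_0=G-wv^\top-vw^\top$ annihilates $w$, and the gradient of its form vanishes at $x^*$. The gradient of the form of $wv^\top+vw^\top$ then vanishes at $x^*$ too. Let $\mathcal B$ be the symmetric tensor of this last form, so that $\|\mathcal B\|_F\le2\|v\|$.

Use an orthonormal basis whose first vector is $x^*$. Every nonzero entry of $\mathcal B$ has at least two indices different from $1$. Split $\mathcal B$ into at most $2^d$ pieces according to the positions of these indices. Permute the modes of each piece so that both the first $m$ and the last $m$ modes contain such a position. The square unfolding of each piece now annihilates $w$ from both sides. Adding the symmetric parts of these unfoldings to $G_0$ gives $G'$.
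\end{proof}

\begin{proof}[Proof of Theorem \ref{th:cert}]
By scaling we may assume $\|\A\|_F=1$, so that $|\sigma|\le1$ and $\mu\le2$. Put $\delta=q^{-1/4}$ if $q<n$, and $\delta=0$ if $q=n$. By \eqref{eq:qr}, $\delta\le C_d^{-1/4}\mu$. We take $C_d$ large enough for the smallness conditions on $\delta/\mu$ used below.

\emph{Step 1: $x^*$ is close to $\R^q$.} Let $q<n$. There is a unit vector $u\perp x^*$ with $u_1=\dots=u_{q-1}=0$. By \eqref{eq:growth} and \eqref{eq:tail},
\[
\sigma\ge\mu+f(u)\ge\mu-\delta^2\ge\mu/2.
\]
The eigenvector equation $\sigma x^*=\A_{(1)}(x^*)^{\otimes(d-1)}$ and \eqref{eq:tail} then give $\|(I-P)x^*\|\le2\delta^2/\mu\le\delta$. This bound is trivial for $q=n$. In particular $\phi(x^*)\ne0$. Define
\[
e=\frac{Px^*}{\|Px^*\|},\qquad R=P+\frac{(I-P)x^*e^\top}{\|Px^*\|},\qquad w=(x^*)^{\otimes m}.
\]
Then $RP=R$, $Rx^*=x^*$ and $z^*=w\otimes e^{\otimes r}$. Furthermore,
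\begin{equation}\label{eq:close}
\|R-P\|+\|(ee^\top)^{\otimes m}-ww^\top\|+\|(I-P^{\otimes m})w\|\le C\delta.
\end{equation}

\emph{Step 2: a splitting.} Let $p(x)=\sigma\|x\|^d-f(x)$. Write $Px=te+y$ with $y\perp e$, and put $h(x)=\|Px\|^d-t^d$. Then $y\perp x^*$ and $Rx=t'x^*+y$, where $t'=t/\|Px^*\|$. Since $|t'|\ge|t|$, condition \eqref{eq:growth} gives
\begin{equation}\label{eq:core}
p(Rx)\ge\mu\big((t'^2+\|y\|^2)^m-t'^d\big)\ge\mu h(x)\ge\mu\|y\|^2\|Px\|^{d-2}.
\end{equation}
Write $p=g_1+g_2+g_3$, where
\[
g_1=p-p\circ R+\tfrac\mu4h,\qquad g_2=\tfrac\mu4\|y\|^2\|Px\|^{d-2},\qquad g_3=p\circ R-\tfrac\mu4h-g_2.
\]

\emph{Step 3: the form $g_1$.} The form $p-p\circ P$ is represented by $\sigma(I-P^{\otimes m})-G$, with $G$ from Lemma \ref{lem:gram}(1), or $G=0$ if $q=n$. With $G_p=\sigma I-\Mat(\A)$, the form $p\circ P-p\circ R$ is represented by
\[
P^{\otimes m}G_pP^{\otimes m}-(R^{\otimes m})^\top G_pR^{\otimes m}.
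\]
This matrix has norm at most $C\delta$ and rank at most $2q^m$. The form $h$ is represented by $P^{\otimes m}-(ee^\top)^{\otimes m}$. By \eqref{eq:close}, $g_1$ is therefore represented by
\begin{equation}\label{eq:G1}
G_1=(\sigma-\tfrac\mu4)(I-P^{\otimes m})+\tfrac\mu4(I-ww^\top)+D,
\end{equation}
where $\|D\|\le C\delta$ and $\|D\|_F$ is bounded in terms of $d$ and $q$. Also $\|G_1w\|\le C\delta$.

The forms $p$, $p\circ R$ and $h$ are nonnegative and vanish at $x^*$, so $\nabla g_1(x^*)=0$. By Lemma \ref{lem:gram}(2) we can change $D$, keeping bounds of the same kind, so that $G_1w=0$. The first term of \eqref{eq:G1} is positive semidefinite: it vanishes if $q=n$, and $\sigma\ge\mu/2$ otherwise. Hence
\[
G_1\succeq(\tfrac\mu4-C\delta)(I-ww^\top)\succeq\tfrac\mu8(I-ww^\top).
\]

\emph{Step 4: the forms $g_2$ and $g_3$.} Let $\Omega=(ee^\top)^{\otimes r}$, acting on $\R^{q^r}$. We have $\|Px\|^{2r}g_2=\phi^\top G_2\phi$ for
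\[
G_2=\frac\mu{4r}P^{\otimes m}\otimes\sum_{j=1}^rI_q^{\otimes(j-1)}\otimes(I_q-ee^\top)\otimes I_q^{\otimes(r-j)}\ \succeq\ \frac\mu{4r}P^{\otimes m}\otimes(I-\Omega).
\]
The form $g_3$ depends only on $Px$ and vanishes at $e$. By \eqref{eq:core}, $\frac\mu2\|y\|^2\le g_3\le C$ on the unit sphere of $\R^q$. Apply Lemma \ref{lem:sos} to $g_3/C$. By \eqref{eq:qr}, $\|Px\|^{2r}g_3$ is a sum of squares of forms of degree $m+r$ in $x_1,\dots,x_q$. Write these forms as $c_i^\top\phi(x)$, where $c_i$ is the symmetric coefficient tensor padded with zeros. Then $\|Px\|^{2r}g_3=\phi^\top G_3\phi$ with $G_3=\sum_ic_ic_i^\top\succeq0$.

\emph{Step 5: the certificate.} Put $\Lambda^*=\sigma I-G_1\otimes I-G_2-G_3$. Then $\phi^\top\Lambda^*\phi=\|Px\|^{2r}f$, so $\Sym\Lambda^*=\Sym\hat A$ by \eqref{eq:perp}. Steps 3 and 4 give
\[
\sigma I-\Lambda^*\succeq\frac\mu{8r}\Big[(I-ww^\top)\otimes\Omega+(I-ww^\top+P^{\otimes m})\otimes(I-\Omega)\Big].
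\]
Since $P^{\otimes m}\succeq(ee^\top)^{\otimes m}$, \eqref{eq:close} yields $I-ww^\top+P^{\otimes m}\succeq\frac12I$. Moreover, $I-X^*=(I-ww^\top)\otimes\Omega+I\otimes(I-\Omega)$. Thus \eqref{eq:cert} holds with $\beta=\mu/(16r)$.

It remains to bound the norm. By \eqref{eq:G1}, $\sigma I-G_1=(\sigma-\frac\mu4)P^{\otimes m}+\frac\mu4ww^\top-D$. So the Frobenius norms of $(\sigma I-G_1)\otimes I$, $G_2$ and $\hat A$ are bounded in terms of $d,q,r$. Finally, $\|G_3\|_F\le\sum_i\|c_i\|^2$. All norms on the forms of degree $m+r$ in $q$ variables are equivalent. Hence this sum is at most a constant depending on $d,q,r$ times the mean of $g_3$ over the unit sphere of $\R^q$, and that mean is at most $C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Theorem \ref{th:cert} provides a $\beta$-certificate. Parts 1 and 2 follow from Theorem \ref{th:conv}, with $a=b=\tau$ in part 1. For $a=b=\beta/2$, the right-hand side of \eqref{eq:sum} is at most $1+(32r\kappa\Gamma)^2$. This proves part 3.
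\end{proof}

\section{Concluding Remarks}\label{sec:conc}

After an extension whose relative size is bounded independently of the dimension, the nonconvex ADMM of Yang and Li finds the global maximizer from every start whenever that maximizer is nondegenerate and unique up to sign. With finitely many changes of the penalty, the convergence is R-linear. The results are theoretical, and they leave the following questions.

1) The factor $q^{2r}=\exp(O(\kappa^6\log(2+\kappa)))$ is far too large for computation, and $\kappa$ itself may grow with $n$. We do not know the best exponents in \eqref{eq:qr}.

2) Choosing $q$, $r$ and the penalty requires a lower bound on $\mu$, just as the penalty in \cite{YL} requires one on $\beta$. An adaptive choice would be useful.

3) The linear rate depends on the run. We have not determined whether a fixed penalty gives a linear rate from every start.

4) We have treated even order only, as in \cite[Theorem 3.3]{YL}. An analogue of Theorem \ref{th:cert} for the rectangular unfoldings used in odd order remains to be found.

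\begin{thebibliography}{99}
\bibitem{BKS26} L. Baldi, K. Kozhasov and L. Slot. Positive polynomials on the sphere: average-case degree bounds for sum-of-squares representations. arXiv:2612.39852.
\bibitem{BKS} B. Barak, J. Kelner and D. Steurer. Rounding sum-of-squares relaxations. STOC, 2014.
\bibitem{DDV} L. De Lathauwer, B. De Moor and J. Vandewalle. A multilinear singular value decomposition. SIAM J. Matrix Anal. Appl. 21, 2000.
\bibitem{DLY} L. Ding, H. Lu and J. Yang. On the local linear convergence of operator splitting methods for conic programming. arXiv:2608.16054.
\bibitem{DY} L. Ding and J. Yang. A triangular log-det PDHG for semidefinite programming: complementarity selection and global linear convergence. arXiv:2611.03638.
\bibitem{FF} K. Fang and H. Fawzi. The sum-of-squares hierarchy on the sphere and applications in quantum information theory. Math. Program. 190, 2021. arXiv:1908.05155.
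\bibitem{FKKV} W. Fernandez de la Vega, M. Karpinski, R. Kannan and S. Vempala. Tensor decomposition and approximation schemes for constraint satisfaction problems. STOC, 2005.
\bibitem{Hil} D. Hilbert. \"Uber die Darstellung definiter Formen als Summe von Formenquadraten. Math. Ann. 32, 1888.
\bibitem{HL} C. Hillar and L.-H. Lim. Most tensor problems are NP-hard. J. ACM 60, 2013.
\bibitem{Hua} L. Huang. Quantitative bounds on the exact relaxation order of the sum-of-squares hierarchy. arXiv:2612.20930.
\bibitem{JMZ} B. Jiang, S. Ma and S. Zhang. Tensor principal component analysis via convex optimization. Math. Program. 150, 2015.
\bibitem{KJY} S. Kang, X. Jiang and H. Yang. Local linear convergence of the alternating direction method of multipliers for semidefinite programming under strict complementarity. Math. Program., 2026. arXiv:2503.20142.
\bibitem{KM} T. Kolda and J. Mayo. Shifted power method for computing tensor eigenpairs. SIAM J. Matrix Anal. Appl. 32, 2011.
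\bibitem{Mar} M. Marshall. Representations of non-negative polynomials, degree bounds and applications to optimization. Canad. J. Math. 61, 2009.
\bibitem{Nie} J. Nie. Optimality conditions and finite convergence of Lasserre's hierarchy. Math. Program. 146, 2014.
\bibitem{NW} J. Nie and L. Wang. Semidefinite relaxations for best rank-1 tensor approximations. SIAM J. Matrix Anal. Appl. 35, 2014.
\bibitem{Pit} M. Pituk. More on Poincar\'e's and Perron's theorems for difference equations. J. Difference Equ. Appl. 8, 2002.
\bibitem{Rez} B. Reznick. Uniform denominators in Hilbert's seventeenth problem. Math. Z. 220, 1995.
\bibitem{SC} A. V. Singh and K. N. Chaudhury. Convergence analysis of nonconvex ADMM for rigid registration. arXiv:1907.07729.
\bibitem{YL} Y. Yang and G. Li. Efficiently maximizing a homogeneous polynomial over unit sphere without convex relaxation. arXiv preprint, September 2019.
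\end{thebibliography}

\end{document}
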